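# Homogenizing Consumers in Cardinality Bundling: Sharp Profit Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of the efficient surplus a vendor can earn if, before pricing bundle sizes, he can homogenize consumers, that is, replace the reservation prices within a group by their average. There are $I$ consumers and $J$ bundle sizes. Reservation prices obey the Spence-Mirrlees Single Crossing Property (SCP), costs are non-negative, prices are deterministic, and each consumer buys at most one bundle. We show that the worst-case ratio of efficient surplus to profit is $\log_4\min\{J,\log_2(I+1)\}$, up to an additive constant. Homogenizing adjacent types achieves this bound, and no other form of homogenization improves on it. In particular markets, however, mixing non-adjacent types multiplies profit by $\log_4J-O(1)$. When reservation prices are multiplicative in type and size, the vendor can always earn the share $\max_{\ell>0}(1-e^{-\ell})^2/\ell\approx0.4073$ of the efficient surplus, and this constant is best possible. An optimal homogenization of adjacent types can be found in $O(I^2J)$ time.

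## 1 Introduction

In cardinality bundling, the price of a bundle depends only on its size (Hitt and Chen, 2005). Because consumers differ, the vendor must leave rents to those with high willingness-to-pay (WTP). With $I$ consumers, the efficient surplus can be $1+\frac12+\dots+\frac1I$ times his profit. This classical bound is tight and is attained by a uniform markup (see Guruswami et al., 2005). A vendor may respond by making consumers more alike, for instance by controlling what they learn about his products (Lewis and Sappington, 1994; Johnson and Myatt, 2006).

Wu et al. (2019) solve the pricing problem under SCP and examine one such effort, which they call *homogenization*: the WTPs of a block of adjacent consumers are replaced by their average. When costs are zero, homogenizing a block that contains the highest type never hurts (their Proposition 13), and homogenizing everyone yields the entire surplus. They also give an example in which, with positive costs, the same operation lowers profit. Averaging removes rents, but it also forces costly units on consumers who do not value them. We ask how much of the surplus survives this trade-off when the vendor chooses whom to homogenize.

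The closest work concerns the joint design of information and prices, a subject initiated for auctions by Bergemann and Pesendorfer (2007). Bergemann et al. (2022) take WTPs that are multiplicative in type and quality. They show that it is optimal to pool intervals of types and to offer a coarse menu. Cai et al. (2025) allow arbitrary values for a unit-demand buyer but no production costs. They show that prices secure three-fifths of the efficient surplus, whatever the number of products. We know of no earlier sharp guarantee that allows for costs, either under SCP or in the multiplicative model.

Let $N=\min\{J,\log_2(I+1)\}$. We first show that, under SCP, homogenizing adjacent consumers always earns at least a $1/(\log_4N+17)$ share of the efficient surplus. We then construct markets with constant marginal cost that match this bound up to the additive constant, even if the vendor may mix consumers arbitrarily and at random. Thus homogenization reduces the worst-case ratio from logarithmic to doubly logarithmic in $I$, but the constant guarantee of Cai et al. (2025) does not survive costs. Next, we show that pooling intervals, which is optimal for multiplicative WTPs, can lose an unbounded factor under general SCP. Finally, we find the exact worst-case share in the multiplicative model. All results concern deterministic prices, as in Wu et al. (2019).

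## 2 Homogenization under SCP: Model & Analysis

Consumer $i\in\{1,\dots,I\}$ has WTP $w_{ij}$ for Bundle $j\in\{0,\dots,J\}$, where $w_{i0}=0$ and $w_{ij}$ is non-decreasing in $j$. SCP requires that $w_{ij}-w_{i,j-1}$ be non-decreasing in $i$. Bundle $j$ costs $c_j\ge0$, with $c_0=0$. The vendor posts prices $p_j$, with $p_0=0$, and we call $\pi_j=p_j-c_j$ the *markup*. Each consumer buys one surplus-maximizing bundle, and ties are broken in the vendor's favor. The *efficient surplus* is
$$S=\sum_{i=1}^I\max_j\,(w_{ij}-c_j),$$
which we assume to be positive.

A *homogenization* consists of finitely many groups $\sigma$ and weights $x_{i\sigma}\ge0$ with $\sum_\sigma x_{i\sigma}=1$ for each $i$. Group $\sigma$ acts as a mass $\sum_ix_{i\sigma}>0$ of identical consumers, whose WTP is the $x_{i\sigma}$-weighted average of the original WTPs. Equivalently, Consumer $i$ receives message $\sigma$ with probability $x_{i\sigma}$ and learns nothing else about her type. All groups face the same prices.

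The homogenization is *adjacent* if the groups partition the consumers into blocks of consecutive indices. This is the operation of Wu et al. (2019) applied to disjoint blocks, and it preserves SCP. Let $\Pi^*$, $\Pi^{\rm adj}$ and $\Pi^{\rm all}$ be the supremum of profit with no homogenization, adjacent homogenization and arbitrary homogenization. Then $\Pi^*\le\Pi^{\rm adj}\le\Pi^{\rm all}\le S$.

**Table 1: WTPs and costs for Example 1**

| Bundle size | Consumer 1 | Consumer 2 | Consumer 3 | Cost |
|---|---|---|---|---|
| 1 | 8 | 8 | 14 | 6 |
| 2 | 8 | 15 | 21 | 12 |

**Example 1** *The market in Table 1 satisfies SCP and has $S=14$. Proposition 2 below gives $\Pi^*=9$ and $\Pi^{\rm adj}=12$. Now homogenize Consumers 1 and 3, so that their WTPs become $11$ and $14.5$. At prices $p_1=11$ and $p_2=15$, they buy Bundle 1 and Consumer 2 buys Bundle 2. The profit is $13$.*

### 2.1 A Solution Approach

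We count consumers from the top, so that Consumer $i$ has *rank* $r=I+1-i$. Her net value for the $j$th unit is
$$g_j(r)=(w_{ij}-w_{i,j-1})-(c_j-c_{j-1}),$$
which is non-increasing in $r$. An adjacent homogenization is described by a set of *cuts* $C\subseteq\{0,\dots,I\}$ that contains $0$ and $I$. For a positive cut $q$, let $q^-$ be the next smaller cut. The ranks in $(q^-,q]$ form a block, and $\bar g_j(q)$ denotes the average of $g_j$ over it. We set $\bar g_j(0)=0$.

The first part of the next result restates Proposition 7 of Wu et al. (2019) for the homogenized market.[^1]

[^1]: All proofs are in the appendix. Results of Wu et al. (2019) are numbered as in their working paper.

**Proposition 2** *For a given set of cuts $C$, the optimal profit is*
$$\max\Big\{\sum_{j=1}^Jq_j\,\bar g_j(q_j)\ \Big|\ q_1\ge\dots\ge q_J,\ q_j\in C\Big\}.\tag{1}$$
*An optimal set of cuts and optimal prices can be found with $O(I^2J)$ arithmetic operations.*

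### 2.2 A Profit Guarantee

To compare (1) with $S$, we divide the surplus into pieces and record the share of each piece that the vendor collects. For a cut $q>0$ and an integer $k\ge1$, define
$$\phi(q,k)=\frac qk\cdot\frac{(\min\{q,k\}-q^-)^+}{q-q^-},$$
and let $\phi(0,k)=0$. Then $0\le\phi(q,k)\le\min\{1,q/k\}$, and
$$\phi(q,k)=q/k\ \text{ if }k\ge q,\qquad\phi(q,k)\ge1-q^-/k\ \text{ if }q^-<k\le q.\tag{2}$$

**Lemma 3** *There are integers $I\ge t_1>\dots>t_m\ge1$, with $m\le J$, and numbers $b_{uk}\ge0$ for $1\le k\le t_u$, that satisfy $\sum_{u,k}b_{uk}=S$ and have the following property. For any set of cuts and any cuts $q_1\ge\dots\ge q_m$ with $q_u\le t_u$,*
$$\Pi^{\rm adj}\ge\sum_{u=1}^m\sum_{k=1}^{t_u}b_{uk}\,\phi(q_u,k).\tag{3}$$

Here $u$ indexes an upgrade that the top $t_u$ consumers receive in the efficient allocation. The piece $b_{uk}$ is the part of its surplus that is shared equally by the top $k$ consumers. Blocks of length $\ell$, measured in log-rank, collect the pieces for which $\ln(t_u/k)$ is comparable to $\ell$. Only about $\log N$ scales of $\ell$ matter. We average over these scales using randomly shifted grids, a standard device in pricing (see, e.g., Goldberg and Hartline, 2003).

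**Theorem 4** *In every market that satisfies SCP, $S\le(\log_4N+17)\,\Pi^{\rm adj}$.*

In particular, the bound $\log_4J+17$ holds however many consumers there are.

### 2.3 Limits of Homogenization

Example 1 shows that a limit on $\Pi^{\rm all}$ must account for groups that mix distant types and for markets that no longer satisfy SCP. We first develop a tool for this purpose.

A *layered market* has levels $s=1,\dots,n$, where $n\le J$. Level $s$ contains $2^{n-s}$ identical consumers, and any remaining consumers form level $0$. The net value of the $u$th unit to a consumer of level $s$ is $g_{us}$, where
$$g_{us}=2^{s-n}a(s-u)\ \text{ for }u\le s,\qquad g_{us}<0\ \text{ for }u>s,$$
and $a(\cdot)\ge0$. Let
$$A(k,j;s)=\sum_{k<u\le\min\{j,s\}}a(s-u),\qquad\text{so that}\qquad S=\sum_{s=1}^nA(0,n;s).$$

We may assume that markups are non-negative, since raising the negative ones to zero does not lower profit. The total net value of all purchases is then non-negative. Its positive terms sum to at most $S$, and so its negative terms sum to at least $-S$. Therefore, for $1\le u\le n$, the mass $Q_u$ that buys at least $u$ units satisfies
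$$Q_u\le2^{n-u+1}-1+\frac{S}{\min_{s<u}|g_{us}|}.\tag{4}$$

**Lemma 5** *Fix a homogenization of a layered market and non-negative markups. Suppose that $Q_u<2^{n-u+1+h_0}$ for $1\le u\le n$, where $h_0\ge0$ is an integer. Then there exist, for $z\in\mathbb Z$,*

- *numbers $R_z\ge0$ that sum to the profit,*
- *non-decreasing integers $\kappa_z\in[0,n]$ with $\kappa_z\le\max\{0,z+h_0\}$, and*
- *weights $0\le\mu_{zs}\le2^{s-z}$ with $\sum_z\mu_{zs}=1$ for $s=1,\dots,n$,*

*such that, for every $z$ and every integer $h\ge1$,*
$$R_z\le2^{-h}R_{z-h}+\sum_{s=1}^n\mu_{zs}\,A(\kappa_{z-h-1},\kappa_z;s).\tag{5}$$

The constant $\ln4$ enters through the following consequence of the one-sided maximal inequality of Riesz (1932).

**Lemma 6** *Let $(\delta_v)_{v\in\mathbb Z}$ be non-negative with sum $\Delta\le n$, and let $m_s=\sup_{k\le s}\frac1{s-k+1}\sum_{v=k}^s\delta_v$. Then*
$$\sum_{s=1}^n\ln\big(1+\max\{1,m_s\}\big)\le(n+\Delta)\ln2.$$

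We take $a(d)$ close to $1/d$ for large $d$, so that every scale carries the same surplus.

**Theorem 7** *For every $I$ and $J$, there is a market that satisfies SCP, has constant marginal cost, and has $S\ge(\log_4N-102)\,\Pi^{\rm all}$.*

By Theorems 4 and 7, the worst-case values of $S/\Pi^{\rm adj}$ and $S/\Pi^{\rm all}$ are both $\log_4N+O(1)$. We have not optimized the additive constants. Although the two worst cases agree, the two profits can be far apart in a given market.

**Theorem 8** *For every $J\ge2$, there is a market with $I=J^{2J(J+1)}$ that satisfies SCP, has constant marginal cost, and has $\Pi^{\rm all}\ge(\log_4J-3)\,\Pi^{\rm adj}$.*

Since $\Pi^{\rm all}\le S$, Theorem 4 shows that this gap is the largest possible for the given $J$, up to an additive constant. As in Example 1, the vendor places a low type in each group to keep that group away from larger bundles.

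## 3 Multiplicative Case: Model and Analysis

We now assume that $w_{ij}=\theta_if_j$, where $0\le\theta_1\le\dots\le\theta_I$ and $0=f_0\le\dots\le f_J$. Costs remain arbitrary and non-negative.

### 3.1 Prior Related Work

This is a discrete version of the model of Mussa and Rosen (1978). Bergemann et al. (2022) characterize the optimal information structure in its continuous version and prove that it pools intervals of types. Theorem 8 shows that this conclusion needs more than SCP. The multiplicative form does not help in the absence of homogenization, since the ratio $1+\frac12+\dots+\frac1I$ already occurs for $J=1$.

### 3.2 A Sharp Constant

Multiplicative WTPs distribute the surplus of every upgrade across its efficient buyers according to the same $\theta_i$. A single grid then suffices, provided it is laid on $f$ rather than on ranks. Let
$$\gamma^*=\max_{\ell>0}\frac{(1-e^{-\ell})^2}{\ell}=0.40726\ldots$$

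**Theorem 9** *Every multiplicative market has $\Pi^{\rm adj}\ge\gamma^*S$. For every $\gamma>\gamma^*$, some multiplicative market, with cost convex in $f$, has $\Pi^{\rm all}<\gamma S$.*

## 4 Conclusion

Homogenization gives the vendor the entire surplus when costs are zero. With costs, it gives him about $40.7\%$ in the worst multiplicative market, and a share $1/(\log_4N+O(1))$ in the worst market that satisfies SCP. Both guarantees are sharp, and both are achieved by grouping adjacent types with a simple dynamic program. We have not determined whether lotteries over bundle sizes improve the guarantee under SCP, or what can be guaranteed with costs when SCP fails.

## Appendix

## A Proofs

### A.1 Proof of Proposition 2

**Proof.** By SCP, $\bar g_j(q)$ is non-increasing over the positive cuts $q$. Given $q_1\ge\dots\ge q_J$, set $\pi_j=\sum_{u\le j}\bar g_u(q_u)$ if $q_j>0$, and price the other sizes prohibitively. The block ending at $q$ gains $\bar g_u(q)-\bar g_u(q_u)$ from an offered unit $u$. This is non-negative if $q\le q_u$ and non-positive otherwise. So it is optimal for the block to buy the units with $q_u\ge q$, and the profit is at least $\sum_uq_u\bar g_u(q_u)$.

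Conversely, fix prices. Among its surplus-maximizing sizes of highest markup, let each block buy the largest. If a higher-type block bought less than a lower-type block, SCP would make both sizes optimal for both blocks, contradicting this rule. So purchases are monotone. Let $q_u\in C$ be the number of consumers who buy at least $u$ units.

Suppose that the block ending at $q$ buys $j$ and the next lower-type block buys $j'$, with $j'=0$ if $q=I$. Then $\pi_j-\pi_{j'}\le\sum_{j'<u\le j}\bar g_u(q)$, and $q_u=q$ for these $u$. This markup increment is paid by exactly $q$ consumers. Summing over the blocks proves (1).

To optimize the cuts, let $e(q',q,j)=\frac q{q-q'}\sum_{q'<r\le q}\sum_{u\le j}g_u(r)$. Set $F(0,j)=0$ and
$$F(q,j)=\max_{0\le q'<q,\ k\ge j}\big\{e(q',q,k)-e(q',q,j)+F(q',k)\big\}.$$
This recursion selects the block $(q',q]$ and its purchase $k$, so $\Pi^{\rm adj}=F(I,0)$ by (1). Prefix sums give each value of $e$ in constant time. For each pair $(q',q)$, one suffix-maximum pass handles all $j$. The total is $O(I^2J)$. ■

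### A.2 Proof of Lemma 3

**Proof.** Let $j(i)$ be the smallest maximizer of $w_{ij}-c_j$. By SCP, it is non-decreasing in $i$. Let $j_1<\dots<j_m$ be its positive values, let $j_0=0$, and let $t_u=|\{i\mid j(i)\ge j_u\}|$. Define $\hat g_u(r)=\sum_{j_{u-1}<j\le j_u}g_j(r)$, which is non-increasing in $r$.

The consumer of rank $t_u$ has $j(i)=j_u$. The consumer of rank $t_u+1$, if there is one, has $j(i)=j_{u-1}$. Hence $\hat g_u(r)>0$ for $r\le t_u$ and $\hat g_u(r)\le0$ for $r>t_u$. Set
$$b_{uk}=k\big(\hat g_u(k)-\hat g_u(k+1)\big)\ \text{ for }k<t_u,\qquad b_{ut_u}=t_u\,\hat g_u(t_u).$$
Then $\hat g_u(r)=\sum_{k=r}^{t_u}b_{uk}/k$ for $r\le t_u$, and so $S=\sum_u\sum_{r\le t_u}\hat g_u(r)=\sum_{u,k}b_{uk}$.

In (1), assign the cut $q_u$ to the units in $(j_{u-1},j_u]$ and the cut $0$ to the units beyond $j_m$. Since $q_u\le t_u$, the former units contribute $\sum_kb_{uk}\phi(q_u,k)$. ■

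### A.3 Proof of Theorem 4

**Proof.** Call a pair $(u,k)$ *far* if $t_u/k\ge e^4$, and *near* otherwise. Split $S=S_{\rm near}+S_{\rm far}$ accordingly.

*Near pairs.* Choose a residue modulo $7$ uniformly. The cuts are $0$, $I$, and the powers $2^\nu\le I$ with $\nu\ge0$ in that residue class. Let $q_u$ be the largest such power not exceeding $t_u$, or $0$ if there is none.

With probability $1/7$, $q_u=2^{\lfloor\log_2t_u\rfloor}>t_u/2$. In that event, a near pair has $q_u^-\le t_u/128<k/2$, because $e^4<64$. Both cases of (2) then give $\phi(q_u,k)>1/2$. By (3), $S_{\rm near}\le14\,\Pi^{\rm adj}$.

*Far pairs.* Let $\psi:\mathbb R\to\mathbb R$ be continuous, with slope $1$ on $\bigcup_u[\ln t_u-4,\ln t_u]$ and slope $1/(1+\ln I)$ elsewhere. For a far pair, $D=D_{uk}=\psi(\ln t_u)-\psi(\ln k)$ satisfies
$$4\le D\le\min\{\ln I,\,4J+1\}\le5N.$$

Fix $\ell\ge2$ and draw $\xi$ uniformly from $[0,\ell)$. Call $X>0$ a grid point if $\psi(\ln X)\in\xi+\ell\mathbb Z$. The cuts are $0$, $I$, and $\lfloor X\rfloor$ for the grid points $X\le I$. Let $X_u$ be the largest grid point not exceeding $t_u$, let $X_u^-$ be its predecessor, and set $q_u=\lfloor X_u\rfloor$.

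The variable $U=\psi(\ln t_u)-\psi(\ln X_u)$ is uniform on $[0,\ell)$. If $U\le D<U+\ell$, then $X_u^-<k\le X_u$, and so $q_u^-=\lfloor X_u^-\rfloor<k\le q_u$. Since $\psi$ is $1$-Lipschitz, (2) gives
$$\phi(q_u,k)\ge1-X_u^-/k\ge1-e^{-(U+\ell-D)}.$$
Let $\tau(x)=\min\{x,2-x\}$. For $\ell\ge D/2$, the event $U\le D<U+\ell$ has probability $\tau(D/\ell)$. On this event, the exponential term contributes at most $1/\ell$ to the expectation. Hence
$$\mathbb E\,\phi(q_u,k)\ge\chi_\ell(D):=\begin{cases}\tau(D/\ell)-1/\ell&\text{if }\ell\ge D/2,\\0&\text{otherwise.}\end{cases}$$

By (3), $T(\ell):=\sum_{\rm far}b_{uk}\chi_\ell(D_{uk})\le\Pi^{\rm adj}$. For $\ell\ge5N$ we have $\chi_\ell(D)=(D-1)/\ell$, so $T(\ell)=(5N/\ell)\,T(5N)$. Thus
$$T(\ell)\le\min\{1,5N/\ell\}\,\Pi^{\rm adj}\qquad\text{for all }\ell\ge2.$$

We integrate this inequality against $1/\ell+4/\ell^2$ over $[2,\infty)$. Since $\int_0^2\tau(x)\,dx/x=\ln4$ and $\int_0^2\tau(x)\,dx=1$, every $D\ge4$ satisfies
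$$\int_2^\infty\chi_\ell(D)\Big(\frac1\ell+\frac4{\ell^2}\Big)d\ell=\ln4+\frac4D-\frac2D-\frac8{D^2}\ge\ln4.$$
It follows that $S_{\rm far}\ln4\le(\ln(5N/2)+3)\,\Pi^{\rm adj}$, and so $S_{\rm far}\le(\log_4N+3)\,\Pi^{\rm adj}$. Adding the two bounds completes the proof. ■

### A.4 Proof of Lemma 5

**Proof.** Arrange the groups along $(0,I]$ in non-increasing order of the size they buy. Each group occupies a half-open interval whose length is its mass, and its members are spread evenly over this interval. Let $j(x)$ be the size bought at $x$. Points $x>I$ hold no consumers and have $j(x)=0$.

*Slice* $z$ is the interval $(2^{n-z},2^{n-z+1}]$, which has length $2^{n-z}$. Let $R_z$ be the integral of $\pi_{j(x)}$ over the slice, and let $\mu_{zs}$ be the fraction of level $s$ that lies in it. Comparing masses gives $\mu_{zs}\le2^{s-z}$. Let $\kappa_z=\min\{n,j(2^{n-z})\}$. If $\kappa_z=u\ge1$, then $2^{n-z}\le Q_u<2^{n-u+1+h_0}$, and so $u\le z+h_0$.

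Take $x$ in slice $z$ and $x'$ in slice $z-h$. Then $\kappa_{z-h-1}\le j(x')\le j(x)$ and $\min\{n,j(x)\}\le\kappa_z$. The group at $x$ weakly prefers $j(x)$ to $j(x')$, and units beyond $n$ have negative net value. Therefore $\pi_{j(x)}-\pi_{j(x')}$ is at most the average, over that group's members, of
$$\sum_{\kappa_{z-h-1}<u\le\kappa_z}\max\{g_{us},0\}=2^{s-n}A(\kappa_{z-h-1},\kappa_z;s).$$
For $x>I$, the markup difference is zero. Averaging over $x'$ and integrating over $x$ yields (5). ■

### A.5 Proof of Lemma 6

**Proof.** Fix $t>0$ and let $E=\{s\in\{1,\dots,n\}\mid m_s>t\}$. Take the largest $s\in E$ and an interval $[k,s]$ on which the average of $\delta$ exceeds $t$. Repeat with the elements of $E$ below $k$. The resulting intervals are disjoint and cover $E$, so $|E|\le\Delta/t$.

Hence the $r$th largest of $m_1,\dots,m_n$ is at most $\Delta/r$. The required sum is therefore at most
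$$\int_0^\Delta\ln(1+\Delta/r)\,dr+(n-\Delta)\ln2=\Delta\ln4+(n-\Delta)\ln2.\qquad■$$

### A.6 Proof of Theorem 7

**Proof.** Let $n=\lfloor N\rfloor$, so that $n\le J$ and $2^n-1\le I$. Let $L=4^{100}$, and consider the layered market with
$$a(d)=\frac{1-(d+L)^{-1/10}}{d+L},\qquad g_{us}=-M\ \text{ for }u>s,\qquad c_j=Mj,$$
where $M>S$. Marginal WTPs equal $M+g_{us}\ge0$. The function $a$ is decreasing and $2a(d+1)\ge a(d)$, so SCP holds. Since $\sum_{d\ge0}(d+L)^{-11/10}\le1$,
$$S\ge\sum_{s=1}^n\big(\ln(s/L)-1\big)\ge n(\ln n-\ln L-2).$$
We show that every homogenization and price vector yield a profit $\Pi\le n\ln4$. As $n\ge N/2$, this proves the theorem.

By (4), Lemma 5 applies with $h_0=0$. Let $\delta_v=\kappa_v-\kappa_{v-1}$. These are non-negative integers with sum at most $n$. Let $h_z$ be the smallest integer $h\ge100$ such that $\delta_v\le2^{h+|z-v|/2}$ for all $v$. Then
$$h_k\le h_z+\tfrac12(|z-k|+1)\qquad\text{for all }k,z,\tag{6}$$
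$$G_z:=\kappa_z-\kappa_{z-h_z-1}\le(h_z+1)2^{3h_z/2}\le4^{h_z}/8.\tag{7}$$
Write $A_z(s)=A(\kappa_{z-h_z-1},\kappa_z;s)$ and $\omega_z=1+2^{-h_z/2}$.

*Step 1: Eliminating $R_z$.* Fix $k$. The indices $z$ with $z-h_z=k$ have distinct values of $h_z$. By (6), each value is at least $(2h_k-1)/3$. Thus
$$\sum_{z:\,z-h_z=k}\omega_z2^{-h_z}\le4\cdot2^{-(2h_k-1)/3}\le2^{-h_k/2}=\omega_k-1.$$
Multiplying (5), with $h=h_z$, by $\omega_z$ and summing over $z$ gives
$$\Pi\le\sum_z\sum_s\mu_{zs}\,\omega_zA_z(s).\tag{8}$$

*Step 2: Bounding one slice.* Apply Lemma 6 to $\delta'_v=(1-2^{-h_v/2})\delta_v$. With the resulting $m_s$, put $y_s=\ln(1+\max\{1,m_s\})\ge\ln2$. Then
$$\sum_sy_s\le n\ln4-\ln2\sum_v2^{-h_v/2}\delta_v.\tag{9}$$
We claim that
$$\sum_s\mu_{zs}\big(\omega_zA_z(s)-y_s\big)\le\begin{cases}0&\text{if }h_z=100,\\2h_z^2&\text{if }h_z>100.\end{cases}\tag{10}$$
Write $h=h_z$ and $G=G_z$, and assume $G\ge1$, since otherwise $A_z=0$. If $h=100$, then (7) gives $\omega_zA_z(s)\le2G/L<\ln2$, and the claim follows. If $h>100$, we divide the levels into three ranges.

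- *Levels $s<z$.* These have total weight $\sum_s\mu_{zs}\le1$, and $\omega_zA_z(s)\le2\ln(1+G)\le3h$.

- *Levels $s=z+d$ with $d\ge4G$.* Since $\kappa_z\le z$, we have $\omega_zA_z(s)\le2G/(d+L)<\ln2\le y_s$.

- *Levels $s=z+d$ with $0\le d<4G$.* Since $\kappa_z\le z$ and $a$ is decreasing, $A_z(s)\le\sum_{e=d}^{d+G-1}a(e)$. In this sum, $e+L\le5G+L\le4^h$. Hence
$$A_z(s)\le(1-2^{-h/5})\ln\Big(1+\frac G{d+1}\Big).$$
Let $\lambda=1-2^{1-h/4}$. As $h>100$, we have $\omega_z(1-2^{-h/5})\le\lambda$. For $z-h\le v\le z$, (6) gives $h_v\ge(h-1)/2$, and so $\delta'_v\ge\lambda\delta_v$. Therefore $m_s\ge\lambda G/(d+h+1)$. By concavity of the logarithm,
$$\omega_zA_z(s)\le\ln\Big(1+\frac{\lambda G}{d+1}\Big)\le y_s+\ln\frac{d+h+1}{d+1}\le y_s+\frac h{d+1}.$$

Since $\mu_{zs}\le1$, the left side of (10) is at most $3h+h(1+\ln4G)$. By (7), this is at most $2h^2$.

*Step 3: Absorbing the errors.* Assign each $z$ with $h_z>100$ to an index $v$ that maximizes $\log_2\delta_v-|z-v|/2$. This maximum exceeds $100$, and $h_z$ is its ceiling. By the triangle inequality, $h_v=\lceil\log_2\delta_v\rceil\ge h_z$.

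Moreover $|z-v|<2(h_v-100)$, so at most $4h_v$ indices are assigned to $v$. Their errors in (10) total at most
$$8h_v^3\le\ln2\cdot2^{h_v/2-1}\le\ln2\cdot2^{-h_v/2}\delta_v.$$
Combining this with (8), (9), (10) and $\sum_z\mu_{zs}=1$ gives $\Pi\le n\ln4$. ■

### A.7 Proof of Theorem 8

**Proof.** Let $n=J$ and $B=n^2$. Define
$$T_s=B^{(n+1)(n-s+1)}\quad(1\le s\le n+1),\qquad k_{su}=T_{s+1}B^u\quad(1\le u\le s\le n).$$
Then $I=T_1$ and $BT_{s+1}\le k_{su}\le T_s/B$. Let $c_j=Mj$, and let
$$g_u(r)=\sum_{s=u}^n\frac{\mathbf 1[r\le k_{su}]}{(s-u+2)\,k_{su}}\ \text{ for }r\le T_u,\qquad g_u(r)=-M\ \text{ for }r>T_u.$$
This market satisfies SCP. Its surplus is $S=\sum_{u\le s}1/(s-u+2)$, so $n(\ln n-2)\le S\le B$. We take $M>S$.

*A lower bound on $\Pi^{\rm all}$.* Let group $u$ consist of the consumer of rank $T_u$ and the consumers with ranks in $(k_{su}/B,k_{su}]$ for $s=u,\dots,n$. These groups are disjoint. Put all other consumers in one further group. Let $\pi_u\ge0$ be the average of $g_u$ over group $u$.

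Every member of group $u$ has $g_v\ge0$ for $v\le u$. So the group weakly prefers Bundle $u$ to every smaller size, including $0$. Because of the member of rank $T_u$, every larger size has negative net value for the group. Its profit is therefore at least $(1-1/B)\sum_{s\ge u}1/(s-u+2)$. Summing over $u$ gives $\Pi^{\rm all}\ge S-1$.

*An upper bound on $\Pi^{\rm adj}$.* Take optimal cuts and optimal $q_u$ in (1). A unit with $q_u>T_u$ contributes a negative amount, and we discard it. Any other unit contributes $\sum_{s\ge u}\phi(q_u,k_{su})/(s-u+2)$. The terms with $\phi\le1/B$ total at most $S/B\le1$.

Let $E_s$ be the set of retained units $u\le s$ with $\phi(q_u,k_{su})>1/B$. Each such unit has $q_u>k_{su}/B$ and $q_u^-<k_{su}$. If $u<u'$ both lie in $E_s$, then
$$q_u\ge q_{u'}>k_{su'}/B\ge k_{su}>q_u^-,$$
which forces $q_{u'}=q_u$.

For $u\in\bigcup_sE_s$, define $z(u)$ by $T_{z(u)+1}<q_u\le T_{z(u)}$, and let $\delta_z$ count the units with $z(u)=z$. All units in $E_s$ share one value $z=z(u)$, and they satisfy $u\le z\le s$. Their terms for this $s$ therefore total at most
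$$\sum_{e=s-z}^{s-z+\delta_z-1}\frac1{e+2}\le\ln\Big(1+\frac{\delta_z}{s-z+1}\Big)\le\ln(1+m_s).$$
Lemma 6 gives $\Pi^{\rm adj}\le n\ln4+1$. Hence
$$\frac{\Pi^{\rm all}}{\Pi^{\rm adj}}\ge\frac{\ln n-3}{\ln4+1/n}\ge\log_4n-3.\qquad■$$

### A.8 Proof of Theorem 9

**Proof.** *The guarantee.* We use the notation of Appendix A.2 and write $\theta(r)$ for the type of rank $r$. Let $\beta_u=f_{j_u}-f_{j_{u-1}}$. Then $\beta_1>0$ because $c_{j_1}\ge0$. For $u\ge2$, $\beta_u>0$ because $\hat g_u$ is not constant. So $\hat g_u(r)=\beta_u(\theta(r)-\gamma_u)$ for some $\gamma_u$.

Let $k(x)=|\{r\mid\theta(r)>x\}|$. Then $t_u=k(\gamma_u)$, the $\gamma_u$ are increasing, and $b_{uk}$ equals $\beta_uk$ times the length of $\{x\ge\gamma_u\mid k(x)=k\}$. For $y\in(f_{j_{u-1}},f_{j_u}]$, put $\gamma(y)=\gamma_u$ and $t(y)=t_u$. For $y>f_{j_m}$, put $\gamma(y)=\infty$ and $t(y)=0$. Let $Y(x)$ be the length of the interval $\{y>0\mid\gamma(y)\le x\}$. Then
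$$S=\int k(x)Y(x)\,dx.$$

Let $\ell$ be the maximizer in the definition of $\gamma^*$. It satisfies $e^\ell=1+2\ell$ and $\ell>5/4$. Draw $\xi$ uniformly from $[0,\ell)$ and let $Y_\nu=e^{\xi+\nu\ell}$ for $\nu\in\mathbb Z$. The cuts are $0$, $I$, and the numbers $t(Y_\nu)$.

For $y\in(Y_{\nu-1},Y_\nu]$, let $q(y)=t(Y_\nu)$. This function is non-increasing and satisfies $q(y)\le t(y)$. Apply (3) with $q_u=q(f_{j_{u-1}}+\zeta\beta_u)$, where $\zeta$ is uniform on $(0,1)$ and independent of $\xi$. Taking expectations,
$$\Pi^{\rm adj}\ge\int_{k(x)\ge1}k(x)\ \mathbb E\int_0^{Y(x)}\phi\big(q(y),k(x)\big)\,dy\,dx.$$

Fix $x$ with $k=k(x)\ge1$ and $Y=Y(x)>0$. Choose $\nu$ with $Y_\nu\le Y<Y_{\nu+1}$. Then $t(Y_\nu)\ge k\ge t(Y_{\nu+1})$. Let
$$V=Y_\nu/Y,\qquad\eta=t(Y_{\nu+1})/k=t(e^\ell VY)/k.$$
By (2), $\phi\ge1-\eta$ on $(Y_{\nu-1},Y_\nu]$ and $\phi=\eta$ on $(Y_\nu,Y]$. Hence
$$\frac1Y\int_0^Y\phi\,dy\ge(1-e^{-\ell})V(1-\eta)+(1-V)\eta.$$

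The variable $\ln V$ is uniform on $(-\ell,0]$, and $\eta$ is a non-increasing function of $V$. In each product, the two random factors are therefore monotone in the same direction. By Chebyshev's integral inequality, the expectation of the right side is at least
$$(1-e^{-\ell})\,\mathbb EV\,(1-\mathbb E\eta)+(1-\mathbb EV)\,\mathbb E\eta.$$
Here $\mathbb EV=(1-e^{-\ell})/\ell$, so $(1-e^{-\ell})\mathbb EV=\gamma^*$. Also,
$$1-\mathbb EV=\frac{4\ell^2-1}{(1+2\ell)^2}\ge\frac{4\ell}{(1+2\ell)^2}=\gamma^*,$$
because $\ell>5/4$. The expectation is thus at least $\gamma^*$, which gives $\Pi^{\rm adj}\ge\gamma^*S$.

*Tightness.* Let $n\to\infty$ and $\epsilon=n^{-1/2}$. Take $J=n$ and $I=2^n-1$. Level $s$ has $2^{n-s}$ consumers of type $2^{s-n}e^{-\epsilon s}$. Let
$$f_u-f_{u-1}=e^{\epsilon u},\qquad c_u-c_{u-1}=2^{u-n}.$$
For large $n$, types increase with the level and cost is convex in $f$. The market is layered, with $a(d)=e^{-\epsilon d}-2^{-d}$ and $g_{us}\le-2^{u-n}/4$ for $s<u$. Its surplus satisfies $S=(1+o(1))n/\epsilon$ and $S\le n^2$.

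Fix any homogenization and non-negative markups, with profit $\Pi$. By (4), Lemma 5 applies with $h_0=h=\lceil\log_2(2n^2+1)\rceil$. Summing (5) gives
$$(1-2^{-h})\,\Pi\le\sum_{z,s}\mu_{zs}\,A(\kappa_{z-h-1},\kappa_z;s)\le S.\tag{11}$$

We discard two kinds of terms. Those with $z>s+h$ total at most $2^{-h}S$, because $\mu_{zs}\le2^{s-z}$. Next, let $P=\lceil n^{1/4}\rceil$ and mark the integers $z_\nu=p+\nu P$. A given interval $(z-h-1,z)$ contains a mark for at most $h$ of the $P$ residues $p$. So $p$ can be chosen such that the terms whose interval contains a mark total at most $(h/P)S$. The discarded terms total $o(S)$.

Let $x_\nu=\kappa_{z_\nu}$, and for $x\ge0$ let $F(x)=\max\{f_{x_\nu}-f_{x_{\nu-1}}\mid x_\nu\le x\}$. For a remaining term, $[z-h-1,z]\subseteq[z_{\nu-1},z_\nu]$ for some $\nu$, and $x_\nu\le s+2h+P$. Therefore
$$A(\kappa_{z-h-1},\kappa_z;s)\le e^{-\epsilon s}(f_{x_\nu}-f_{x_{\nu-1}})\le e^{-\epsilon s}F(s+2h+P).$$
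Since $\epsilon(2h+P)\to0$, the remaining terms total at most $(1+o(1))\sum_{x\ge1}e^{-\epsilon x}F(x)$.

Let $\xi_1<\dots<\xi_K\le n$ be the points at which $F$ increases. Put $\xi_0=0$, $\xi_{K+1}=\infty$, and $\ell_l=\epsilon(\xi_l-\xi_{l-1})$. The function $F$ vanishes below $\xi_1$, and $F\le f_{\xi_l}-f_{\xi_{l-1}}$ on $[\xi_l,\xi_{l+1})$. Summing the geometric series and using $2ab\le a^2+b^2$,
$$\begin{aligned}(1-e^{-\epsilon})^2\sum_{x\ge1}e^{-\epsilon x}F(x)&\le\sum_{l=1}^K(1-e^{-\ell_l})(1-e^{-\ell_{l+1}})\\&\le1+\sum_{l=1}^K(1-e^{-\ell_l})^2\le1+\gamma^*\epsilon n.\end{aligned}$$
As $\epsilon n\to\infty$, (11) yields $\Pi\le(\gamma^*+o(1))S$, uniformly over homogenizations and prices. ■
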